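\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PML}{P_{\rm ML}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.9\linewidth}{#1}}\end{center}}

\title{Permutations versus Lists in Recursive Decoding\\
of Low-Order Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recursive decoding of Reed-Muller codes of length $n$, dimension $k$,
and fixed order $r\ge2$ on binary symmetric and Gaussian channels. The channel
is either fixed or has noise power of order $n^{\beta}$ with $0<\beta<4^{-r}$.
We prove that a recursive algorithm that randomly permutes the code and its
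constituent codes has polynomial complexity and word error rate
$(1+o(1))\PML$, where $\PML$ is the error rate of maximum-likelihood decoding.
We also show why permutations can replace long lists. For noise power of order
$n^{\beta}$, we prove that $O(n)$ permuted runs of the simplified (sum and
product) recursive decoder attain a constant fraction of the optimum error
exponent. Without permutations, recursive list decoding attains only a
vanishing fraction, even with lists of size $2^{\beta k/2}$. Our bounds also
cover slowly growing orders.
\end{abstract}

\section{Introduction}

This paper deals with binary Reed-Muller (RM) codes $\RM{m}{r}$, which have
length $n=2^m$, dimension $k=\sum_{i\le r}\binom mi$, and distance
$d=2^{m-r}$. We ask how closely recursive decoding can approach
maximum-likelihood (ML) decoding at polynomial cost, and which of its two
standard refinements, \textit{lists} or \textit{permutations}, can bring it
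there.

We use the binary symmetric channel (BSC) with crossover probability
$(1-\varepsilon)/2$ and the additive white Gaussian noise (AWGN) channel with
inputs $\pm1$ and noise power $\sigma^2$. Their Bhattacharyya exponents are
\[
B=-\tfrac12\ln(1-\varepsilon^2)\qquad\text{and}\qquad B=1/(2\sigma^2).
\]
For both channels, $1/B$ serves as a measure of noise power. In the range
studied below, ML decoding has word error rate (WER)
$\PML=e^{-dB(1+o(1))}$. Thus the best possible \textit{error exponent} is
$dB$. Exhaustive search attains it by examining $2^k$ codewords, a
superpolynomial number for each $r\ge2$.

\textit{Recursive algorithms} \cite{ds,dum04,dum06} need only $O(n\log n)$
operations, but lose most of this exponent on noisy channels. For fixed $r$
and small $B$, the two algorithms of Dumer and Shabunov \cite{ds} have
exponents of order $dB^{2^r}$ and $dB^{2^{r-1}}$. Exponential bounds for
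recursive decoding are derived in \cite{bd}.

Another efficient technique is \textit{projection-aggregation} \cite{ya}. The
bounds proved for it in \cite{rl,frl} are governed by the channel obtained
after $r-1$ projections, and the exponent they guarantee is at most of order
$dB^{2^{r-1}}$. The algebraic decoder of \cite{ssv} handles much higher orders
with vanishing WER, but is not known to approach $\PML$.

In simulations, the gap to ML decoding is closed by keeping a \textit{list} of
$L$ paths, or by decoding several \textit{permuted} copies of the received
word \cite{ds,ds06}. Dumer and Shabunov found that permutations sharply reduce
the total number of paths, and asked for a theoretical explanation
\cite[Section~6]{ds}. Permutations have since been taken from the full affine
group \cite{ae} and applied to constituent codes \cite{has,ca}, with very good
experimental results. Ivanov and Urbanke \cite{iu} proved that long lists are
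needed when the first constituent code operates above the capacity of its
channel. That argument does not separate lists from permutations.

Our results hold as $m\to\infty$ in the range
\begin{equation}
2\le r\le\tfrac13\log_2m,\qquad n^{-\gamma/4^r}\le B\le B_0,
\label{range}
\end{equation}
where $0<\gamma<1$ and $B_0$ are arbitrary constants. This includes every
fixed order $r\ge2$ on every fixed noisy BSC or AWGN channel of positive
capacity. We prove the following.

$\bullet$ Run the simplified recursive decoder of \cite{ds}, without lists, on
$\lceil dB\rceil=O(n)$ randomly permuted copies of the received word. Then the
WER is at most $\PML^{\,\alpha}$, where $\alpha=3^{-r}/(6+12B)$
(Theorem~\ref{th:perm}).

$\bullet$ Let $B=n^{-\beta}$ with $\beta=\gamma/4^r$. Then recursive list
decoding without permutations has WER at least $\PML^{\,1/m}$ for all
$L\le2^{\beta k/2}$, even if it uses exact posterior probabilities
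(Theorems~\ref{th:list} and~\ref{th:sep}). So for fixed $r$ a list must hold a
constant power of the whole code to match $O(n)$ permutations. In this
asymptotic setting, this answers the question of \cite{ds}.

$\bullet$ If permutations are also applied to the constituent codes, the WER
becomes $(1+o(1))\PML$, with complexity $n^{O(r^2)}$ (Theorem~\ref{th:ml}). To
our knowledge, no polynomial-time decoder of the codes of any fixed order
$r\ge2$ was previously proved to have this property.

The mechanism is as follows. A recursive decoder begins by multiplying pairs
of channel outputs. If the pairs are fixed, the noise can spoil their products
and leave each individual output typical. This has probability
$e^{-O(nB^2)}$, far above $\PML$ for small $B$, and a short list does not
help. We show that to spoil the products for \textit{most} pairings, the noise
must shift the mean values of the outputs. This has probability
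$e^{-\Omega(nB)}$ for fixed $r$, as does an error of ML decoding.

Section~2 describes the recursive structure in an arbitrary direction.
Section~3 defines the permutation and list decoders, and Section~4 compares
them. Section~5 contains the near-ML algorithm.

\section{Recursive structure}

We regard a word of length $2^g$ as a function on $\F_2^g$ and write $\E_x$
for the average over its positions. Codewords of $\RM gs$ are the functions
$(-1)^{p(x)}$ with $\deg p\le s$. In particular, the zero polynomial gives the
all-one word $\mathbf1$.

Choose a nonzero \textit{direction} $a\in\F_2^g$ and a linear hyperplane $H$
not containing $a$. We identify $H$ with the quotient space of pairs
$\{x,x+a\}$. The Plotkin construction represents $c\in\RM gs$ by two words on
$H$,
\[
\bv(x)=c(x)c(x+a)\in\RM{g-1}{s-1},\qquad \bu(x)=c(x)\in\RM{g-1}{s}.
\]
Repeated splitting of $\RM mr$ gives a tree with $\bv$ on the left and $\bu$
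on the right. Its end nodes are repetition codes $\RM g0$ and full spaces
$\RM ss$ with $s\ge1$. There are at most $k$ end nodes. For a real function
$f$ we define two \textit{foldings} in direction $a$,
\begin{equation}
f^{\bv}(x)=f(x)f(x+a),\qquad f^{\bu}(x)=\tfrac12\bigl(f(x)+f(x+a)\bigr).
\label{fold}
\end{equation}
Both are functions on the quotient space. They take values in $[-1,1]$ if $f$
does.

We will measure small perturbations by the Gowers norms \cite{gow},
\[
\|f\|_{U^s}^{2^s}=\E_{x,h_1,\ldots,h_s}\prod_{\omega\in\{0,1\}^s}
f(x+\omega_1h_1+\cdots+\omega_sh_s).
\]
They satisfy the triangle inequality, and
$|\E_xf|=\|f\|_{U^1}\le\|f\|_{U^2}\le\cdots\le\max|f|$
\cite[Chapter~11]{tv}. By definition, they do not change under shifts, or when
a function on a quotient space is regarded as a function on the whole space.
Also, multiplication by a codeword of order $s$ preserves the norm $U^{s+1}$.
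Hence
\begin{equation}
|\E_xf(x)c(x)|\le\|f\|_{U^{s+1}}\quad\text{for all }c\in\RM gs.
\label{corr}
\end{equation}

\begin{lemma}\label{l:noise}
Let $y,f:\F_2^g\to[-1,1]$, $g\ge2$, and $s\ge1$. Then
\[
\|y^{\bu}-f^{\bu}\|_{U^{s+1}}\le\|y-f\|_{U^{s+1}}\ \text{ for all }a\ne0,
\qquad
\E_{a\ne0}\|y^{\bv}-f^{\bv}\|_{U^{s}}\le3\|y-f\|_{U^{s+1}}.
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. For two functions $f_1,f_2$ and
$h=(h_1,\ldots,h_s)$, put $F_i(h)=\E_x\prod_\omega f_i(x+\omega\cdot h)$. Then
$\E_hF_i^2=\|f_i\|_{U^{s+1}}^{2^{s+1}}$. Averaging over all $a\in\F_2^g$ and
using the Cauchy-Schwarz inequality, we obtain
\[
\E_a\|f_1(\cdot)f_2(\cdot+a)\|_{U^s}^{2^s}=\E_hF_1F_2
\le\bigl(\|f_1\|_{U^{s+1}}\|f_2\|_{U^{s+1}}\bigr)^{2^s}.
\]
Let $z=y-f$. Then $y^{\bv}(x)-f^{\bv}(x)=z(x)y(x+a)+f(x)z(x+a)$. By Jensen's
inequality, each of the two terms has average $U^s$ norm at most
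$\|z\|_{U^{s+1}}$. Excluding $a=0$ multiplies the average by at most $4/3$.
\end{proof}

\section{Decoding techniques}

Let a uniformly chosen codeword $c$ be transmitted, and let $Y$ be received.
On the BSC, $Y(x)=\pm1$ and we put $y=Y$. On the AWGN channel, we put
$A=m(1+\sigma)$ and let $y(x)$ be the value $Y(x)/A$ clipped to $[-1,1]$. In
both cases we write $\varepsilon$ for the expectation of $c(x)y(x)$.

\textbf{The basic algorithm.} We use the simplified rules of
\cite[Section~4]{ds}, which multiply likelihoods on the left and add them on
the right. Positive scale factors do not affect the decisions.
\algbox{Algorithm $\Psi_s^g(y)$.\\
1. If $s=0$, decide by the sign of $\E_xy$. If $s=g$, decide by the sign of
each $y(x)$. Otherwise let $a$ be the first unit vector and continue.\\
2. Find $\hat\bv$ by applying $\Psi_{s-1}^{g-1}$ to $y(x)y(x+a)$, $x\in H$.\\
3. Find $\hat\bu$ by applying $\Psi_s^{g-1}$ to
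$\frac12\bigl(y(x)+\hat\bv(x)y(x+a)\bigr)$, $x\in H$.\\
4. Output the codeword with components $\hat\bu$ and $\hat\bv$.}

Write $y=cy_0$. As long as all previous decisions are correct, the input of a
node equals its true codeword times the function obtained from $y_0$ by the
foldings (\ref{fold}). The distribution of $y_0$ does not depend on $c$. Our
upper bounds only use events on which the relevant decisions involve no ties.
In proving them we therefore assume that $c=\mathbf1$.

\textbf{Permutations.} Each invertible linear map of $\F_2^m$ is an
automorphism of $\RM mr$.
\algbox{Algorithm $\Psi_r^m[M]$.\\
1. Choose $M$ invertible linear maps independently and uniformly.\\
2. For each map, permute $y$, apply $\Psi_r^m$, and permute the result back.\\
3. Output the candidate that has the largest correlation with $Y$.}

One run is equivalent to folding in random directions $a_1,a_2,\ldots$. Given
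the previous directions, $a_{j+1}$ is a uniform nonzero element of
$\F_2^m/\langle a_1,\ldots,a_j\rangle$. It is shared by all nodes of
depth~$j$. We average the WER over the random choices of the decoder, so some
fixed choice performs at least as well.

Ties between distinct candidates are broken uniformly, as they are in ML
decoding. If $c$ is among the candidates, the last step selects it at least as
often as ML decoding does. Therefore
\begin{equation}
\text{WER}\le\PML+\Pr\{c\text{ is not a candidate}\}.
\label{miss}
\end{equation}

\textbf{Lists.} A list decoder uses one fixed sequence of directions. For
$1\le j\le m-r$, call the cosets of $\langle a_1,\ldots,a_j\rangle$
\textit{$j$-blocks}. The codewords that are constant on each $j$-block form a
subcode $C_j$ of dimension $k_j=\sum_{i\le r}\binom{m-j}i$. Before entering the
node $\RM{m-j}r$ on the rightmost branch, the decoder has processed $j$ left
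subtrees. Each surviving path specifies $j$ words $\bv$ or, equivalently, a
coset of $C_j$.

We call an algorithm a \textit{recursive list decoder} $\Psi_r^m(L)$ if it has
the following property for each $j$:
\begin{quote}
the output belongs to one of at most $L$ cosets of $C_j$, and this set of
cosets is a (possibly randomized) function of $Y$ that does not change when
$Y$ is multiplied by $-1$ on any $j$-block.
\end{quote}
This covers the list decoders of \cite{ds,ds06}, with exact posterior
probabilities, with the min-sum rule, or with the rules above. Indeed, in each
case a simultaneous sign change of two log-likelihoods changes the sign of the
estimate of $\bu$ and preserves the estimate of $\bv$. The first $j$ steps
combine values only within $j$-blocks. Hence, on each path, the inputs of the
first $j$ left subtrees are invariant, and so are the path metrics computed
from them. The pruning rule and the treatment of end nodes play no role.

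\section{Analysis of algorithms $\Psi_r^m[M]$ and $\Psi_r^m(L)$}

From now on we assume (\ref{range}) and take $m$ sufficiently large. Then
$dB\ge n^{0.9}$, whereas $k$ and $2^{r^2}$ are at most $2^{O(\log^2m)}$. Also,
\begin{equation}
e^{-dB}/n\le\PML\le2^ke^{-dB}.
\label{ml}
\end{equation}
The upper bound is the union bound. For the lower bound, consider one codeword
at distance $d$. On the BSC, it ties with $c$ with probability at least
$e^{-dB}/(d+1)$. On the AWGN channel, it beats $c$ with probability
$Q(\sqrt{2dB})$, where the Gaussian tail satisfies
$Q(t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$.

We need a lower bound on $\varepsilon$. On the BSC,
$\varepsilon^2=1-e^{-2B}\ge2B/(1+2B)$. On the AWGN channel, clipping reduces
the mean of $Y(x)$ by at most $\sigma e^{-m^2/2}$, so that
$A\varepsilon\ge1-1/(2m)$. In both cases,
$\log_2(1/\varepsilon)\le\gamma m/2^{2r+1}+O(\log m)$. Define
\[
\delta=2\,(2^{r+2}m/n)^{1/2^{r+1}}.
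\]
The binary logarithm of $\delta(16/\varepsilon)^{2^r}$ is at most
$-(1-\gamma)m/2^{r+1}+O(2^r\log m)$. Since $2^r\le m^{1/3}$, we have
\begin{equation}
\delta\,(16/\varepsilon)^{2^r}\le2^{-\sqrt m}.
\label{small}
\end{equation}

\textbf{Large deviations of the noise.} We first bound the cost of changing
the mean of one output. For $q\ge2$, put $q'=q/(q-1)\le2$ and
\[
\varphi_q(t)=1-q't+(q'-1)|t|^q .
\]
This function is convex and, by Young's inequality, nonnegative. It satisfies
$\varphi_q(1)=0$ and $\varphi_q(0)=1$. In particular,
$\varphi_2(t)=(1-t)^2$. Let $W$ be the distribution of $Y(x)$ given $c(x)=1$,
and let $D(\cdot\|\cdot)$ denote the Kullback-Leibler divergence. We say that
$(q,B')$ is a \textit{cost pair} if
\begin{equation}
D(\nu\|W)\ge B'\varphi_q(\mu/\varepsilon)
\label{cost}
\end{equation}
for every distribution $\nu$ of $Y(x)$, where $\mu$ is the mean of $y(x)$
under $\nu$.

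\begin{lemma}\label{l:cost}
The AWGN channel has the cost pair $(2,(1-1/m)B)$. The BSC has the cost pair
$(2,B/(1+2B))$, and also the cost pair $(q,B)$ for some
$q=q(\varepsilon)\ge2$.
\end{lemma}

\begin{proof}
On the AWGN channel, $y(x)$ is a $(\sigma/A)$-Lipschitz function of a standard
normal variable. Hence
$\ln\E_We^{t(y(x)-\varepsilon)}\le t^2\sigma^2/(2A^2)$ for all $t$
\cite[Theorem~5.5]{blm}. The variational inequality
$D(\nu\|W)\ge\E_\nu Z-\ln\E_We^Z$ with $Z=t(y(x)-\varepsilon)$ and the best
$t$ gives
\[
D(\nu\|W)\ge\frac{A^2(\mu-\varepsilon)^2}{2\sigma^2}
=(A\varepsilon)^2B\,\varphi_2(\mu/\varepsilon).
\]

On the BSC, Pinsker's inequality $D(\nu\|W)\ge(\mu-\varepsilon)^2/2$ gives the
first pair. For the second, put $\theta=\operatorname{artanh}\varepsilon$ and
write
\[
D(\nu\|W)=J(\mu)-\theta\mu+B,\qquad
J(\mu)=\sum_{i\ge1}\frac{\mu^{2i}}{2i(2i-1)}.
\]
The divergence and its derivative vanish at $\mu=\varepsilon$. Thus
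$J'(\varepsilon)=\theta$ and $B=\theta\varepsilon-J(\varepsilon)$. Let $w_i$
be the $i$th term of $J(\varepsilon)$ divided by $J(\varepsilon)$, so that
$\sum w_i=1$. Define
$q=\sum2iw_i=\theta\varepsilon/J(\varepsilon)\ge2$. Then
$B=(q-1)J(\varepsilon)$. Jensen's inequality gives
$J(\varepsilon t)=J(\varepsilon)\sum w_i|t|^{2i}\ge J(\varepsilon)|t|^q$. For
$\mu=\varepsilon t$ we conclude that
\[
D(\nu\|W)\ge J(\varepsilon)\bigl(|t|^q-qt+q-1\bigr)=B\varphi_q(t).\qedhere
\]
\end{proof}

Call $y$ \textit{$(q,\kappa)$-regular} if there is a function
$f:\F_2^m\to[-1,1]$ such that
\begin{equation}
\E_x\varphi_q(f(x)/\varepsilon)\le\kappa,\qquad\|y-f\|_{U^{r+1}}\le\delta.
\label{reg}
\end{equation}
We call $f$ a \textit{profile} of $y$. It is used only in the analysis. The
next lemma shows that even very unlikely outputs are regular. Its proof uses
sequential conditioning in the manner of Marton \cite{mar}. Related reductions
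to mean values appear in the theory of nonlinear large deviations
\cite{cd,eld}.

\begin{lemma}\label{l:reg}
For any cost pair $(q,B')$ and any $\kappa>0$,
\[
\Pr\{y\text{ is not }(q,\kappa)\text{-regular}\}\le\exp\{-(1-1/m)\kappa nB'\}.
\]
\end{lemma}

\begin{proof}
Suppose that this event has probability $e^{-\Delta}$ with
$\Delta<(1-1/m)\kappa nB'$. Let $\nu$ be the distribution of $Y$ conditioned
on it. Then $D(\nu\|W^n)=\Delta$. Order the positions. Under $\nu$, let
$\nu_x$ be the conditional distribution of $Y(x)$ given all earlier outputs,
and let $f(x)$ be the mean of $y(x)$ under $\nu_x$. The chain rule and
(\ref{cost}) give
\[
\Delta=\E_\nu\sum_xD(\nu_x\|W)\ge nB'\,\E_\nu\E_x\varphi_q(f(x)/\varepsilon).
\]
By Markov's inequality, the first condition in (\ref{reg}) fails with
$\nu$-probability less than $1-1/m$.

The values $z(x)=y(x)-f(x)$ are martingale differences under $\nu$. A product
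of them over distinct positions has zero expectation, as is seen by
conditioning on all outputs before the last of these positions. The $2^{r+1}$
positions $x+\omega\cdot h$ are distinct unless $h_1,\ldots,h_{r+1}$ are
linearly dependent. The latter happens for a fraction less than $2^{r+1}/n$ of
all $h$. Since $|z|\le2$,
\[
\E_\nu\|z\|_{U^{r+1}}^{2^{r+1}}\le2^{2^{r+1}}\cdot2^{r+1}/n
=\delta^{2^{r+1}}/(2m).
\]
So the second condition fails with $\nu$-probability at most $1/(2m)$. Thus
$y$ is regular with positive $\nu$-probability, which contradicts the choice
of $\nu$.
\end{proof}

\textbf{Permutation decoding.} We now fix the received word, so that only the
directions are random. For a function $f$ with mean $\bar f=\E_xf>0$, let
\[
\tau(f)=\E_x(f-\bar f)^2/\bar f^{\,2}.
\]
For each node $w$ of the tree, let $f_w$ be obtained from $f$ by the foldings
that lead to $w$. A node of order $s\ge1$ is \textit{bad} if $\bar f_w\le0$ or
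$\tau(f_w)>6^{-s}$. Nodes of order $0$ are never bad. The next lemma resembles
the second-moment recursion of \cite{dum04}, with the randomness moved from
the channel to the permutation.

\begin{lemma}\label{l:tau}
Let $1\le s\le g$, and let $f$ be a function on $\F_2^g$ with positive mean.
For random directions, the tree of $\RM gs$ contains a bad node with
probability at most $6^s\tau(f)$.
\end{lemma}

\begin{proof}
We use induction on $g$. We may assume that $\tau=\tau(f)\le6^{-s}$, so the
root is not bad. This settles the case $g=s$. Let $g>s$ and $N=2^g$. Scale $f$
to have mean $1$, and put $R(a)=\E_x(f(x)-1)(f(x+a)-1)$. Then
$|R(a)|\le\tau$. For random $x$ and $a\ne0$, the pair $(x,x+a)$ is a uniform
pair of distinct positions. Hence $\E_{a\ne0}R(a)=-\tau/(N-1)$.

The function $f^{\bu}$ has mean $1$, and $\tau(f^{\bu})=(\tau+R(a))/2$ has
expectation at most $\tau/2$. By induction, the right subtree contains a bad
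node with probability at most $6^s\tau/2$. For $s=1$ this completes the proof.

Let $s\ge2$, so that $N\ge8$ and $\tau\le1/36$. The mean of $f^{\bv}$ is
$1+R(a)\ge35/36$. The values of $f^2$ at two distinct random positions have
nonpositive covariance. Therefore
\[
\E_{a\ne0}\E_x(f^{\bv}-1)^2\le(1+\tau)^2-2\Bigl(1-\frac{\tau}{N-1}\Bigr)+1
\le\Bigl(2+\frac1{36}+\frac27\Bigr)\tau .
\]
Dividing by $(35/36)^2$, we obtain $\E_{a\ne0}\tau(f^{\bv})\le3\tau$. By
induction, the left subtree contains a bad node with probability at most
$6^{s-1}\cdot3\tau=6^s\tau/2$. The union bound over the two subtrees completes
the proof. It does not require their directions to be independent.
\end{proof}

\begin{theo}\label{th:perm}
In the range (\ref{range}) and for large $m$, algorithm $\Psi_r^m[M]$ has
complexity $O(Mn\log n)$ and
\[
{\rm WER}\le\PML+e^{-M}+\exp\Bigl\{-\frac{3^{-r}dB}{5(1+2B)}\Bigr\}.
\]
For $M=\lceil dB\rceil$, its WER is at most $\PML^{\,\alpha}$ with
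$\alpha=3^{-r}/(6+12B)$.
\end{theo}

\begin{proof}
Let $\kappa=6^{-r}/4$. By Lemmas~\ref{l:cost} and~\ref{l:reg}, the last term
bounds the probability that $y$ is not $(2,\kappa)$-regular. In view of
(\ref{miss}), it suffices to prove that for each regular $y$ one run fails
with probability at most $1/e$.

Let $f$ be a profile of $y$. Since $\E_x(f/\varepsilon-1)^2\le\kappa\le1/144$,
we have $\bar f\ge11\varepsilon/12$ and $\tau(f)\le(12/11)^2\kappa$. By
Lemma~\ref{l:tau}, a bad node occurs with probability less than $0.3$.

Suppose that no node is bad. A right step preserves the mean $\mu$ of the
profile, and a left step replaces it by at least $(1-1/6)\mu^2\ge\mu^2/2$.
Hence $\bar f_w\ge2\zeta$ at all nodes, where $\zeta=(\varepsilon/4)^{2^r}$.
At an end node $\RM ss$ we also have
$|f_w(x)-\bar f_w|^2\le2^s6^{-s}\bar f_w^{\,2}\le\bar f_w^{\,2}/3$. Thus
$f_w(x)\ge0.8\zeta$ at each of its positions.

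Now let $z_w=y_w-f_w$, and let $N_w=\|z_w\|_{U^{s+1}}$ for a node $w$ of
order $s$. Lemma~\ref{l:noise} shows that the expectation of $N_w$ over all
directions is at most $3^r\delta$. By Markov's inequality and (\ref{small}),
the probability that some end node has $N_w>2^{-r-1}\zeta$ is at most
$2k6^r\delta/\zeta=o(1)$.

Exclude this event as well. At a repetition node,
$\E_xy_w\ge2\zeta-N_w>0$. At a node $\RM ss$, inequality (\ref{corr}) bounds
each of the $2^s$ Fourier coefficients of $z_w$ by $N_w$. So
$|z_w(x)|\le\zeta/2$, and all values $y_w(x)$ are positive. All decisions are
then correct. Thus a run fails with probability at most $0.3+o(1)<1/e$.

The last statement follows from (\ref{ml}) and the bound $dB\ge n^{0.9}$.
\end{proof}

\textbf{List decoding.} As in \cite{iu}, we examine the list when the decoder
leaves the left subtrees. Here the constituent codes operate far below
capacity, and the obstacle is a large deviation. Put
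$\theta=\operatorname{artanh}\varepsilon$ on the BSC and $\theta=1/\sigma$ on
the AWGN channel. The next theorem does not require (\ref{range}).

\begin{theo}\label{th:list}
Let $1\le j\le m-r$ and $L\le2^{k-k_j-1}$. On the BSC or the AWGN channel,
every recursive list decoder $\Psi_r^m(L)$ has
\[
{\rm WER}\ge\tfrac14\exp\{-2^{j-1}n\theta^4\}.
\]
\end{theo}

\begin{proof}
Let $P_c$ be the distribution of $Y$ when $c$ is multiplied before
transmission by independent uniform signs on the $j$-blocks. By channel
symmetry and the definition of $\Psi_r^m(L)$, these signs do not change the
distribution of the list of cosets of $C_j$. Let $P_*$ be the distribution of
pure noise, under which the outputs are independent and uniform on $\pm1$, or
normal $\mathcal N(0,\sigma^2)$.

Put $\xi=Y$ on the BSC and $\xi=Y/\sigma$ on the AWGN channel. Given the input
$c(x)$, one output has density $e^{\theta c(x)\xi(x)}/Z$ with respect to pure
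noise. Here $Z=\cosh\theta$ or $Z=e^{\theta^2/2}$, so $\ln Z\le\theta^2/2$. On
one block of size $b=2^j$, the density of $P_c$ with respect to $P_*$ is
therefore
\[
Z^{-b}\cosh(\theta S),\qquad S=\sum_{x\text{ in the block}}c(x)\xi(x).
\]
Under $P_*$ we have $\E S^2=b$ and $\E S^4\le3b^2$. Since
$\ln\cosh t\ge t^2/2-t^4/12$ for all $t$,
\[
D(P_*\|P_c)=\frac nb\bigl(b\ln Z-\E\ln\cosh(\theta S)\bigr)
\le\frac{nb\theta^4}4 .
\]
Now let $c$ be uniform, and consider the event that its coset is missing from
the list. Under $P_*$, the list is independent of $c$ and contains at most
half of the $2^{k-k_j}$ cosets. So this event has probability $p_*\ge1/2$. Let
$p$ be its probability in the actual transmission. The data processing
inequality, applied to the joint distributions of $(c,Y)$, gives
\[
nb\theta^4/4\ge p_*\ln(1/p)-\ln2\ge\tfrac12\ln(1/p)-\ln2 .
\]
It remains to note that the WER is at least $p$.
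\end{proof}

\begin{theo}\label{th:sep}
Let $2\le r\le\frac13\log_2m$ and $B=n^{-\beta}$, where $\beta=\gamma/4^r$ and
$0<\gamma<1$ is fixed. For large $m$, on the BSC and on the AWGN channel:

$\bullet$ algorithm $\Psi_r^m[M]$ with $M=\lceil dB\rceil\le n$ has
${\rm WER}\le\PML^{\,3^{-r}/7}$;

$\bullet$ every decoder $\Psi_r^m(L)$ with $L\le2^{\beta k/2}$ has
${\rm WER}\ge\PML^{\,1/m}$.
\end{theo}

\begin{proof}
Since $\beta m\ge\gamma m^{1/3}$, we have $B\to0$. The first part follows from
Theorem~\ref{th:perm}. For the second, take
$j=\lfloor\beta m-2\log_2m\rfloor\sim\beta m$. The difference $k-k_j$ counts
the monomials of degree at most $r$ that contain at least one of $j$ given
variables. They form a fraction at least $j/m$ of the monomials of each
positive degree. Hence $k-k_j-1\ge(k-1)j/m-1\ge\beta k/2$.

Further, $\theta^2\sim2B$ and $2^j\le1/(Bm^2)$. So
$2^{j-1}n\theta^4\le3dB/m^{5/3}$. The claim follows from
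Theorem~\ref{th:list} and (\ref{ml}).
\end{proof}

Note that $3^{-r}\ge m^{-0.53}$, so the ratio of the two exponents is
unbounded throughout this range. A gap also exists on fixed channels. For
$j=1$, Theorem~\ref{th:list} limits the exponent of list decoding to a
fraction $O(2^rB)$ of $dB$ when $B$ is small. For fixed $r$ and a sufficiently
small fixed $B$, this fraction is below $\alpha$. To match permutations, the
list must then have $\log_2L=\Omega(m^{r-1})$, which makes $L$ superpolynomial
for $r\ge3$.

\section{Improvements}

\subparagraph{1. Permutations of constituent codes}

Theorem~\ref{th:perm} loses a factor in the exponent because one direction has
to suit all nodes of the same depth. We now let each left subtree use its own
permutations and select its own best candidate. The resulting algorithm is a
version of the constituent automorphism decoding proposed in \cite{ca}. Put
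\[
T_s=n^{s+4}\quad(1\le s<r),\qquad T_r=n^{r+6},
\]
where $n=2^m$ is always the length of the original code.
\algbox{Algorithm $\Pi_s(y)$ for the code $\RM gs$.\\
1. If $s=0$, decide by the sign of $\E_xy$. Otherwise make $T_s$ independent
trials, each starting from $y$ and consisting of Steps 2 and 3.\\
2. While the current word $y'$ has length at least $2^{s+4}$: choose a uniform
nonzero direction $a$; find $\hat\bv$ by applying $\Pi_{s-1}$ to
$y'(x)y'(x+a)$; replace $y'$ by
$\frac12\bigl(y'(x)+\hat\bv(x)y'(x+a)\bigr)$, $x\in H$.\\
3. Combine the words $\hat\bv$ with each codeword of the remaining short code
of order $s$. Record the results as candidates.\\
4. Output the candidate that has the largest correlation with $y$. For $s=r$,
use $Y$ instead of $y$.}

One trial makes at most $m$ calls to $\Pi_{s-1}$ and gives at most
$2^{2^{s+3}}\le n$ candidates. Therefore $\Pi_r$ has complexity $n^{O(r^2)}$.

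\subparagraph{2. Folding without loss}

The profile that vanishes on the support of a minimum-weight codeword and
equals $\varepsilon$ elsewhere has $\E_x\varphi_q(f/\varepsilon)=2^{-r}$. It
describes the dominant error of ML decoding. To reach $\PML$, we must recover
$c$ slightly beyond this cost. This is possible because, on average, a left
step turns a cost $\kappa$ into $2\kappa-\kappa^2$, whereas the relative
distance doubles. The gain $\kappa^2$ is of the same kind as in the Johnson
bound.

Fix a cost pair $(q,B')$ with $B'\ge(1-1/m)B$ from Lemma~\ref{l:cost}, and
write $\varphi=\varphi_q$. Put $\eta=2^{-r-3}$ and define
\[
\kappa_r=(1+\eta)2^{-r},\qquad\kappa_s=(1-\eta)2^{-s}\quad(0\le s<r).
\]
Then for $1\le s\le r$,
\begin{equation}
\kappa_s\le1/2,\qquad2\kappa_s-\kappa_s^2\le\kappa_{s-1}-4^{-s}/2.
\label{slack}
\end{equation}
Indeed, for $s<r$ we have $2\kappa_s=\kappa_{s-1}$ and
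$\kappa_s^2\ge4^{-s}/2$. For $s=r$ we have
$2\kappa_r=\kappa_{r-1}+4^{-r}/2$ and $\kappa_r^2\ge4^{-r}$. Also define
\[
\lambda_r=\varepsilon,\quad\lambda_{s-1}=(\lambda_s/4)^2,\qquad
\delta_r=\delta,\quad\delta_{s-1}=2^{s+6}\delta_s.
\]
A function $y:\F_2^g\to[-1,1]$ is \textit{$s$-admissible} if there are
$f:\F_2^g\to[-1,1]$ and $\lambda\ge\lambda_s$ such that
\[
\E_x\varphi(f(x)/\lambda)\le\kappa_s,\qquad\|y-f\|_{U^{s+1}}\le\delta_s.
\]
In particular, each $(q,\kappa_r)$-regular word is $r$-admissible.

\begin{lemma}\label{l:fold}
Let $y$ be $s$-admissible, $1\le s\le r$, and $g\ge s+4$. Then $y^{\bu}$ is
$s$-admissible for all directions $a\ne0$, and $y^{\bv}$ is
$(s-1)$-admissible for a fraction at least $2^{-s-3}$ of them.
\end{lemma}

\begin{proof}
For $y^{\bu}$ we take the profile $f^{\bu}$ with the same $\lambda$, and use
the convexity of $\varphi$ and Lemma~\ref{l:noise}.

For $y^{\bv}$ we take the profile $f^{\bv}$ and choose a new scale. Let
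$\mu_1=\E_xf$ and $\mu_q=\E_x|f|^q$. Since $\varphi(t)\ge1-q't$, we have
$\mu_1\ge\lambda(1-\kappa_s)/q'\ge\lambda_s/4$. The function
\[
\E_x\varphi(tf)=1-q'\mu_1t+(q'-1)\mu_qt^q
\]
is convex for $t>0$. Since $(q'-1)q=q'$, its minimum is attained at
$t=1/\lambda_*$, where $\lambda_*^{q-1}=\mu_q/\mu_1$. This minimum equals
$1-\rho$, where
\[
\rho=\mu_1/\lambda_*=\mu_q/\lambda_*^q.
\]
Hence $\rho\ge1-\kappa_s$. Also, $\mu_q\ge\mu_1^q$ implies that
$\lambda_*\ge\mu_1$, and so $\lambda_*^2\ge\lambda_{s-1}$.

Let $a$ be uniform on the whole of $\F_2^g$. Then $x$ and $x+a$ are
independent, and (\ref{slack}) gives
\[
\E_a\E_x\varphi\bigl(f(x)f(x+a)/\lambda_*^2\bigr)
=1-q'\rho^2+(q'-1)\rho^2=1-\rho^2\le\kappa_{s-1}-4^{-s}/2 .
\]
By Markov's inequality, the inner average is at most $\kappa_{s-1}$ with
probability at least $4^{-s}/(2\kappa_{s-1})\ge2^{-s-2}$. We discard $a=0$,
which has probability at most $2^{-s-4}$. We also discard the directions with
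$\|y^{\bv}-f^{\bv}\|_{U^s}>\delta_{s-1}$. By Lemma~\ref{l:noise}, they have
probability at most $3\cdot2^{-s-6}<2^{-s-4}$. The remaining directions have
probability at least $2^{-s-3}$.
\end{proof}

\begin{lemma}\label{l:unique}
Let $y$ be $s$-admissible with $0\le s<r$. Then $\E_xy>\E_xyc'$ for every
$c'\in\RM gs$ other than $\mathbf1$.
\end{lemma}

\begin{proof}
The set $S=\{x:c'(x)=-1\}$ has density at least $2^{-s}$. Since
$\varphi\ge0$ and $\varphi(t)\ge1-q't$,
\[
\kappa_s\ge\E_x1_S\,\varphi(f/\lambda)\ge2^{-s}-(q'/\lambda)\,\E_x1_Sf.
\]
Thus $\E_xf-\E_xfc'=2\E_x1_Sf\ge\lambda_s\eta2^{-s}$. By (\ref{corr}),
\[
\E_xy-\E_xyc'\ge\lambda_s\eta2^{-s}-2\delta_s .
\]
Here $\lambda_s\ge(\varepsilon/16)^{2^r}$ and
$\delta_s\le2^{r(r+6)}\delta$. The right side is positive by (\ref{small}).
\end{proof}

\subparagraph{3. Near-ML decoding}

We can now prove the main result.

\begin{theo}\label{th:ml}
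Consider the codes $\RM mr$ on the BSC or the AWGN channel in the range
(\ref{range}). For large $m$, algorithm $\Pi_r$ has complexity $n^{O(r^2)}$
and
\[
{\rm WER}\le\bigl(1+e^{-dB/2^{r+4}}\bigr)\PML=(1+o(1))\PML.
\]
\end{theo}

\begin{proof}
We first claim that for $s<r$ algorithm $\Pi_s$ returns $\mathbf1$ with
probability at least $1/2$ on every $s$-admissible input. For $s=0$ this
follows from Lemma~\ref{l:unique}.

Let $1\le s\le r$, and assume the claim for $s-1$. Consider one trial of
$\Pi_s$ on an $s$-admissible input. Suppose that all words $\hat\bv$ found so
far equal $\mathbf1$. By Lemma~\ref{l:fold}, the current word is
$s$-admissible. The same lemma and the claim for $s-1$ show that the next word
$\hat\bv$ equals $\mathbf1$ with conditional probability at least $2^{-s-4}$.
A trial has at most $m$ such steps. It therefore records the candidate
$\mathbf1$ with probability at least
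\[
2^{-(s+4)m}=n^{-s-4}.
\]
For $s<r$, all $T_s$ trials miss this candidate with probability at most
$1/e$. If it is recorded, then it is selected, by Lemma~\ref{l:unique}. This
proves the claim.

For $s=r$, the same estimate shows that on an $r$-admissible input all $T_r$
trials miss the transmitted word with probability at most $e^{-n^2}$. By
Lemma~\ref{l:reg}, the input fails to be $r$-admissible with probability at
most
\[
\exp\{-(1-1/m)^2(1+\eta)dB\}\le\exp\{-(1+3\eta/4)dB\},
\]
where we used $\eta\ge m^{-1/3}/8$. Now (\ref{miss}) and (\ref{ml}) give
\[
\frac{\rm WER}{\PML}\le1+2n\,e^{-3\eta dB/4}\le1+e^{-\eta dB/2}.\qedhere
\]
\end{proof}

For $r=2$, the constituent codes need no permutations of their own. By
Lemma~\ref{l:unique}, we can replace $\Pi_1$ by ML decoding of biorthogonal
codes, performed by the fast Hadamard transform. A trial is then a single
recursive decoding of one permuted word, with the last node $\RM52$
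enumerated. Thus for second-order codes, polynomially many ordinary
permutations already give WER $(1+o(1))\PML$.

\section{Conclusion}

For RM codes of fixed order on the BSC and the AWGN channel, permutations make
recursive decoding asymptotically optimal at polynomial cost in the range
(\ref{range}). When the noise power grows as a small power of $n$, lists alone
need size $2^{\Omega(k)}$ to reach even a constant fraction of the ML exponent.

These results are asymptotic and concern codes of vanishing rate. The numbers
of trials in our proofs are far larger than those used in simulations. Three
questions remain open. The first is whether $\Psi_r^m[M]$ itself attains the
full exponent $dB$ for polynomial $M$. The second is whether our upper bounds
hold when the sum and product rules are replaced by exact posterior
probabilities. The third is whether the restriction $\beta<4^{-r}$ on the
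noise power $n^\beta$ can be relaxed to $\beta<2^{-r}$, the threshold of the
basic recursive algorithm.

\end{document}
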